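# The Price of Exact Balance in Distributed Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balanced clustering asks for a partition of $n$ points into $k$ clusters of at most $L$ points each. Bateni, Bhaskara, Lattanzi and Mirrokni showed that it can be distributed in a constant number of rounds at a constant loss in cost, provided that $k$ points fit comfortably on one machine. We study what happens when they do not.

We show that size constraints then become a barrier to parallelization. Assume the one-cycle-versus-two-cycles conjecture, and let $k$ be polynomially larger than the memory of a machine. Then no algorithm with $o(\log\log n)$ rounds approximates balanced $k$-median within $(\log n)^{1/2-\epsilon}$, even with unlimited local computation. The same bound holds for minimum-cost bipartite matching in a metric.

We complement this with a summary of polylogarithmic size, however large $k$ is. It gives constant-round algorithms for all $k$ and $L$ that violate neither constraint. Their ratio is $O(\log n)$ in general metrics and $1+\epsilon$ in Euclidean spaces of constant dimension. The latter appears to be new even without size constraints. Finally, for $k$-means and $k$-center on small machines, the conjecture implies that a polynomial ratio is unavoidable already in three dimensions.

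## 1 Introduction

When a large data set is split into parts that will be stored or processed separately, the parts should be compact and none should be too large. This is the *balanced*, or *capacitated*, clustering problem. Bateni, Bhaskara, Lattanzi and Mirrokni [5] gave the first distributed algorithms for it with provable guarantees. Their *mapping coresets* turn a sequential $\alpha$-approximation into an $O(\alpha)$-approximation in a constant number of MapReduce rounds. They concluded that size constraints, however hard they make approximation, do not obstruct parallelization.

This conclusion assumes that a machine can hold more than $k$ points. The assumption can fail in the very application that motivates the problem. If every cluster must fit on a machine of memory $s$, then $k\ge n/s$, which exceeds $s$ as soon as $s<\sqrt n$.

For clustering without size constraints the assumption has since been removed. Euclidean $k$-median and $k$-means now have constant-round, constant-factor algorithms for every $k$, on machines of memory $n^\delta$ for any $\delta>0$ [12]. We ask what can be achieved in this regime when the clusters must also be balanced.

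### 1.1 Our contributions

Our main result is that the best constant-round ratio for balanced $k$-median in general metrics is $(\log n)^{\Theta(1)}$, assuming the one-cycle-versus-two-cycles conjecture. The lower bound holds for $k=\Theta(n^\gamma)$ whenever $\delta<\gamma<1$. For $\gamma<\delta$, the framework of [5] gives a constant factor if exhaustive search is used as the local solver. So the barrier appears where the centers stop fitting on a machine. It is caused by the size constraints alone, since our hard instances are trivial without them.

We also show that the barrier disappears in constant dimension for $k$-median, and for no other $\ell_p$ objective. Table 1 lists the results.

| Objective | Metric | Achieved in $O(1)$ rounds | Conditionally impossible |
|---|---|---|---|
| $k$-median | general | $O(\log n)$ | $(\log n)^{1/2-\epsilon}$ in $o(\log\log n)$ rounds |
| $k$-median | $\mathbb R^m$ | $1+\epsilon$ | |
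| $\ell_p$, $p>1$ | $\mathbb R^m$, $m\ge3$ | $O(n^{1-1/p})$ | $n^{1-1/p-3\delta}$ in $o(\log n)$ rounds |

*Table 1: Results for local memory $n^\delta$ and constant $m$. The algorithms work for all $k$ and $L$ and violate neither bound.*

The $O(\log n)$-approximation uses polynomial local time, and the $(1+\epsilon)$-approximation uses quasi-polynomial local time. We leave open the exact exponent of $\log n$, which lies between $1/2$ and $1$. We also leave open whether a constant factor is possible in high-dimensional Euclidean space, as our hard instances live in $\ell_\infty$.

**Techniques.** The lower bound uses a graph with two halves, one with a surplus of points and one with a deficit. A cheap balanced clustering must send the surplus across the few *bridges* between the halves. Each bridge looks locally like a much larger number of *decoy* edges, which a cheap clustering cannot use as heavily. A clustering therefore reveals information that is not locally visible. We glue many copies of the graph together, layer by layer, along given permutations. The isomorphism type of the result never changes, but the product of the permutations decides whether a designated edge is a bridge or a decoy. A fast clustering algorithm thus multiplies permutations faster than the conjecture allows.

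The algorithms summarize a region by the cost of each way it can exchange points with the outside. The difficulty is that neither the number of centers nor the number of points may be rounded. We show that it suffices to track one quantity exactly, the *unused capacity*, and that less of it is always better. Any other discrepancy can be repaired at a cost proportional to the change in the flow across the boundary.

### 1.2 Related work

**Distributed clustering.** Later summaries for balanced clustering improve on the accuracy of [5] but still have size at least $k$ [15, 21]. For large $k$ without size constraints, a sequence of works [11, 8, 12] led to the Euclidean result quoted above. We know of no earlier constant-round algorithm for large $k$ that respects both $k$ and $L$. Nor do we know of a $(1+\epsilon)$-approximation for worst-case unconstrained $k$-median in this regime.

**Capacitated clustering.** Without violations, the best published polynomial-time ratio for $k$-median that we know of is $O(\log k)$ [1]. Constant factors are known if either constraint is violated by $1+\epsilon$ [20, 6]. In constant dimension there is a quasi-polynomial approximation scheme, and in the plane a polynomial one [7]. Our algorithms use portals as in [3] and the partitions of [16]. From the work of Andoni, Nikolov, Onak and Yaroslavtsev on earth mover's distance [2] we take the idea of charging for boundary flow so that a cost function can be sketched. We add the exchange argument that keeps $k$ and $L$ exact, and the recovery of the assignment.

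**Lower bounds.** Unconditional super-constant round lower bounds for polynomial-time problems would imply new circuit lower bounds [22], so hardness is usually based on the cycle conjecture. Such results include constant-factor hardness for single-linkage clustering [23] and an $\Omega(\log(1/\epsilon))$ bound for $(1+\epsilon)$-approximate metric spanning trees [4]. Andoni et al. [2] asked whether constant dimension is needed for earth mover's distance. Corollary 2 shows that some restriction on the metric is needed if the matching is to be output.

Our graph is a variant of the cluster trees of Kuhn, Moscibroda and Wattenhofer [19]; see also [9]. The gap in our exponent resembles the one left open for approximate matching in the LOCAL model [13]. The idea of planting neighborhoods along the paths of a connectivity instance is due to Ghaffari, Kuhn and Uitto [17]. Their bounds, refined in [10], concern *component-stable* algorithms. Our reduction makes no such assumption.

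### 1.3 Organization

Section 2 defines the problem and the model, and Section 3 states our results and the two notions behind them. Section 4 proves the lower bound for $k$-median. Section 5 gives the algorithms, and Section 6 treats the other objectives.

## 2 Preliminaries

The input is a multiset $V$ of $n$ points in a metric $d$. Nonzero distances lie between $1$ and $\mathrm{poly}(n)$. As in [5], a machine that holds two points can evaluate their distance. We ignore the rounding of real numbers to $O(\log n)$ bits.

**Definition 1 (Balanced clustering).** Let $k,L\le n$ with $kL\ge n$. A *balanced clustering* is a partition of $V$ into at most $k$ clusters $C_i$ of size at most $L$, together with centers $c_i\in V$. Its $\ell_p$ cost is
$$\Big(\sum_i\sum_{v\in C_i}d(v,c_i)^p\Big)^{1/p}.$$
The cases $p=1,2,\infty$ are balanced $k$-median, $k$-means and $k$-center. Unless stated otherwise $p=1$, and OPT is the minimum cost.

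Centers need not be distinct. Requiring $c_i\in C_i$ loses at most a factor of 2, by moving each center to the nearest point of its cluster. As in [5], an algorithm must output the partition, and not only the centers.

We use the massively parallel computation model. There are polynomially many machines. Each stores, sends and receives $O(n^\delta)$ words per round, for a constant $\delta\in(0,1)$. Algorithms may be randomized, and local time is unlimited unless we bound it. Sorting, aggregation and table lookups take $O(1)$ rounds [18]. Asymptotic notation may depend on the constants $\delta$, $\gamma$ and $\epsilon$, and on the dimension when it is constant.

**Cycle conjecture** (see [22, 23]). For no constant $c<1$ is there an $o(\log N)$-round algorithm with local memory $O(N^c)$ that distinguishes, with probability $2/3$, one cycle of length $N$ from two cycles of length $N/2$.

## 3 Our framework

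### 3.1 Hardness via hidden bridges

**Theorem 1.** *Assume the cycle conjecture, and fix $0<\delta<\gamma<1$ and $0<\epsilon<1/2$. No algorithm with local memory $O(n^\delta)$ and $o(\log\log n)$ rounds finds, with probability $2/3$, a $(\log n)^{1/2-\epsilon}$-approximation for balanced $k$-median.*

*This holds for instances with $kL=n$ and $k=\Theta(n^\gamma)$ whose points are given as vectors in $\ell_\infty$ of dimension $n^{o(1)}$. It holds even if the algorithm may use $(1+n^{-\epsilon})k$ clusters of size $(1+n^{-\epsilon})L$.*

**Corollary 2.** *Under the same conjecture, for every $\delta<1$, the same bounds on rounds and ratio hold for finding a minimum-cost perfect matching between $n/2$ red and $n/2$ blue points.*

The *$T$-neighborhood* of an edge is the subgraph induced by the vertices within distance $T$ of one of its ends. The proof rests on the following graphs.

**Definition 2 (Graph with hidden bridges).** Let $2\le r\le T$ be integers. An *$(r,T)$-graph* is a bipartite graph $G$ of girth greater than $2T+2$ whose two sides, called *positive* and *negative*, have equal size. It comes with a vertex set $X$ and a set of edges called *decoys*, such that:

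1. The edges leaving $X$, called *bridges*, form a matching, and their ends in $X$ are positive. If $S\ge1$ is their number, then at most $S/r$ vertices lie on no bridge.
2. There are at least $rS$ decoys.
3. For any two edges among the bridges and decoys, there is an isomorphism of their $T$-neighborhoods that preserves signs and maps one edge to the other.

**Lemma 3.** *For all $2\le r\le T$ there is an $(r,T)$-graph with $T^{O(T^2)}$ vertices.*

### 3.2 Clustering via boundary coresets

The algorithms work on a hierarchy in which a point can leave a region only through a few representative points.

**Definition 3 (Portal tree).** A *portal tree* is a rooted tree of height $H\le\mathrm{polylog}\,n$ whose nodes, called *cells*, are subsets of $V$. The root is $V$. A leaf consists of all copies of one point. An inner cell is the disjoint union of its one or two children.

Each cell $C$ has a set $P_C\subseteq V$ of at most $\mathrm{polylog}\,n$ *portals*, a mapping $f_C:C\to P_C$, a *width* $D_C$ and a *toll* $\tau_C$. They satisfy the following.

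1. The only portal of a leaf is its point. Its width and toll are $0$.
2. For an inner cell, $1\le D_C\le\mathrm{poly}(n)$ and $D_C/\mathrm{polylog}\,n\le\tau_C\le D_C$. Moreover, $D_C$ is at least the width of each child, and at least the diameter of the set of all portals of $C$ and its children.
3. Some inner cells are *marked*. These have $O(1)$ portals.
4. The tree is divided into connected *blocks* of at most $n^{\delta/2}$ cells. The top cell of each block is marked or is a leaf. Every root-to-leaf path meets $O(1)$ blocks.

The *route* from $u$ to $v$ climbs through the cells that contain $u$ but not $v$, visiting $f_C(u)$ in each. It then descends through the cells that contain $v$ but not $u$, visiting $f_C(v)$. Let $\hat d(u,v)$ be its length plus the tolls of these cells. Let $\widehat{\mathrm{OPT}}$ be the minimum cost of a balanced clustering when $d$ is replaced by $\hat d$.

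**Theorem 4.** *Given a portal tree, a balanced clustering of cost at most $(1+\epsilon)\widehat{\mathrm{OPT}}$ can be found in $O(1)$ rounds with $\tilde O(n)$ total memory, for all $k$ and $L$. The local time is $n^{\mathrm{polylog}\,n}$. It is polynomial if all inner cells are marked.*

**Corollary 5.** *In Euclidean space of constant dimension, balanced $k$-median has an $O(1)$-round algorithm that finds a $(1+\epsilon)$-approximation with high probability, for all $k$ and $L$. It uses $\tilde O(n)$ total memory and quasi-polynomial local time.*

**Corollary 6.** *In every metric, balanced $k$-median has an $O(1)$-round algorithm that finds an $O(\log n)$-approximation with high probability, for all $k$ and $L$. It uses $\tilde O(n^2)$ total memory and polynomial local time.*

### 3.3 Other objectives

Since $\|x\|_p\le\|x\|_1\le n^{1-1/p}\|x\|_p$, the clustering of Corollary 5 is an $O(n^{1-1/p})$-approximation for the $\ell_p$ cost. This exponent is optimal as $\delta\to0$.

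**Theorem 7.** *Assume the cycle conjecture, and fix $p\in(1,\infty]$ and $\delta<1/3$. No $o(\log n)$-round algorithm finds, with probability $2/3$, an $n^{1-1/p-3\delta}$-approximation for balanced clustering with $\ell_p$ cost. This holds in $\mathbb R^3$ with $L=2$ and $k=n/2$.*

## 4 Hard instances and analysis

### 4.1 Constructing the graph

*Proof of Lemma 3.* Let $J=T+1$ and $\beta=4r(J+1)$.

**Types.** We first build a rooted tree of *types*. Each type has an *age* and a *back port*. The root has age $0$ and back port $0$. A type of age $\alpha<J$ has one child at every port $i\in\{0,\dots,J\}$ other than its back port. This child has age $\max(\alpha+1,i)$, and its back port, which leads to the parent, is $i+1$. Types of age $J$ have no children.

The depth of a type is at most its age, and its back port is at most its age plus one. In particular, a type of age less than $J$ has exactly the ports $0,\dots,J$.

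Take two copies of this tree and join their roots through port $0$. A graph *realizes* the types if, for some $S$:

- a type of depth $\ell$ has $S/\beta^\ell$ vertices;
- for every port $i$ of its type, a vertex has exactly $\beta^i$ neighbors in the type behind that port, and it has no other neighbors.

A realization with $S=\beta^{2J}$ exists. Join the two roots by a perfect matching. Join a type to its child at port $i$ by disjoint complete bipartite graphs, each with $\beta^{i+1}$ vertices in the parent and $\beta^i$ in the child.

**Girth.** This realization is bipartite and has maximum degree at most $\Delta=\beta^{J+1}$. By Erdős and Sachs [14], followed by a bipartite double cover, there is a $\Delta$-regular bipartite graph $Q$ with girth greater than $2T+2$ and $\Delta^{O(T)}$ vertices. Color the edges of both graphs properly with $\Delta$ colors. Define $G$ on the product of the vertex sets by joining $(u,q)$ and $(v,q')$ whenever $uv$ and $qq'$ are edges of the same color.

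The vertex $(u,q)$ has exactly one neighbor above each neighbor of $u$. So $G$ again realizes the types, with $S$ multiplied by $|V(Q)|$. Consecutive edges of a cycle in $G$ have different colors, so the cycle projects to a closed non-backtracking walk in $Q$. Hence $G$ has girth greater than $2T+2$.

**Bridges and decoys.** Let $X$ consist of the vertices in the first copy of the tree. Call them positive at even depth and negative at odd depth, and use the opposite rule in the second copy. The two sides have equal size, and the bridges are the $S$ edges between the roots. The number of other vertices is at most
$$2S\sum_{\ell\ge1}\Big(\frac{J+1}{\beta}\Big)^\ell\le \frac Sr .$$
In particular $G$ has at most $3S=T^{O(T^2)}$ vertices. The decoys are the $\beta S$ edges between the first root and its child at port $1$. Both ends of every bridge and decoy have age at most $1$.

**Indistinguishability.** Let $u\sim_0v$ for all vertices. Let $u\sim_{j+1}v$ if some bijection between their neighbor sets pairs only $\sim_j$-equivalent vertices. Each of these equivalence relations refines the previous one. Vertices of the same type are always equivalent, so we also apply the relations to types.

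We claim that for $0\le j\le J$, *all types of age at most $J-j$ are $\sim_j$-equivalent*. This is trivial for $j=0$. Assume it for some $j<J$, and let $x,y$ have age at most $J-j-1$. Both have ports $0,\dots,J$. It suffices to show that the types $x_i,y_i$ behind port $i$ satisfy $x_i\sim_jy_i$.

- Suppose $i\le J-j$. Each of $x_i,y_i$ is a parent, a root, or a child of age at most $J-j$. So the induction hypothesis applies.
- Suppose $i>J-j$. Then $i$ is not the back port of $x$ or $y$. So $x_i$ and $y_i$ are children of age $i$ with back port $i+1$, and the subtrees below them are identical. These subtrees are attached only to $x$ and $y$, and $x\sim_jy$ by hypothesis. Induction on $\ell\le j$, matching neighbors port by port, shows that corresponding types of the two subtrees are $\sim_\ell$-equivalent. Thus $x_i\sim_jy_i$.

This proves the claim. Taking $j=T$, all ends of bridges and decoys are $\sim_T$-equivalent.

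For an edge $uv$, let $B_j(u,v)$ be the rooted tree of non-backtracking walks of length at most $j$ that start at $u$ and whose first step is not to $v$. If $uv$ and $u'v'$ are edges with $u\sim_ju'$ and $v\sim_jv'$, then $B_j(u,v)\cong B_j(u',v')$. Indeed, for $j\ge1$ the bijection between the neighbors of $u$ and $u'$ can be chosen to send $v$ to $v'$, because $v\sim_{j-1}v'$. For every other pair $z\mapsto z'$, induction gives $B_{j-1}(z,u)\cong B_{j-1}(z',u')$.

By the girth bound, the $T$-neighborhood of $uv$ consists of $B_T(u,v)$ and $B_T(v,u)$ joined by that edge. Mapping positive end to positive end gives property 3. ∎

### 4.2 Comparing loads

Fix $\delta,\gamma,\epsilon$ as in Theorem 1. For a large integer $N$, set
$$r=\lceil(\log N)^{1/2-\epsilon/2}\rceil,\qquad K=\lceil(\log N)^{\epsilon/4}\rceil,\qquad T=(K+1)r .$$
Let $G$ be the $(r,T)$-graph of Lemma 3, with $g$ vertices and $S$ bridges. Since $T^2\log T=o(\log N)$, we have $g=N^{o(1)}$.

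Let $\Gamma$ be the disjoint union of $N$ copies of $G$. The distance between two vertices is the minimum of $r$ and their graph distance. Put
$$k=Ng/2,\qquad a=\big\lceil k^{1/\gamma-1}/(4S)\big\rceil,\qquad L=4Sa,\qquad M=aNS .$$
Place $a$ points on every positive vertex and $L-a$ points on every negative vertex. Then
$$n=kL=2gM,\qquad k=\Theta(n^\gamma),\qquad n^\delta=N^{\delta/\gamma+o(1)} .$$
The target ratio $\rho=(\log n)^{1/2-\epsilon}$ is $o(r)$.

Pair the two ends of every bridge, and pair the remaining positive and negative vertices arbitrarily. Each pair is a cluster of size $L$, which we center at its negative vertex. This shows that
$$\mathrm{OPT}\le aN(S+r\cdot S/r)=2M.$$

Call a clustering *good* if it has cost at most $2\rho M$ and has at most $(1+n^{-\epsilon})k$ clusters, each of size at most $(1+n^{-\epsilon})L$. A point at distance less than $r$ from its center has a unique shortest path to it in $\Gamma$. The *load* of an edge is the number of such points whose path uses the edge.

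**Lemma 8.** *For large $N$, in every good clustering the average load of a bridge is at least $a/3$. The average load of a decoy is at most $2\rho a/r=o(a)$.*

*Proof.* The total load is at most the cost, and there are at least $rSN$ decoys. This gives the second statement.

For the first, write $\xi=n^{-\epsilon}$ and let $k'\le(1+\xi)k$ be the number of clusters. Then
$$\sum_i\big||C_i|-L\big|=2\sum_i\max(|C_i|-L,0)+(k'L-n)\le5\xi n=o(M),$$
because $n=2gM$ and $g=n^{o(1)}$.

Consider a copy $X_j$ of $X$. Its positive vertices outnumber its negative ones by at least $S/2$ and at most $3S/2$. So the number of points in $X_j$, taken modulo $L=4Sa$, lies between $aS/2$ and $3aS/2$. It thus differs from every multiple of $L$ by at least $aS/2$.

Say that a point *crosses* $X_j$ if $X_j$ contains exactly one of the point and its center. Comparing the points in $X_j$ with the points assigned to centers in $X_j$, the number of crossing points is at least
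$$aS/2-\sum_{i:\,c_i\in X_j}\big||C_i|-L\big| .$$
Summing over $j$ gives at least $M/2-o(M)$ crossings.

At most $2\rho M/r=o(M)$ points are at distance $r$ from their center, and each crosses at most two of the sets $X_j$. Every other crossing of $X_j$ puts load on a bridge of the $j$-th copy. So the $NS$ bridges carry total load at least $M/2-o(M)\ge M/3$. ∎

**Remark.** Without size constraints the instance is trivial. It is optimal to open a center at every negative vertex and send each positive vertex to any neighbor.

### 4.3 Composing permutations

**Lemma 9.** *Suppose that an $R$-round algorithm has the approximation guarantee in Theorem 1. Then the product of any $K$ permutations of $[N]$ can be computed with high probability in $R+O(1)$ rounds, with local memory $N^{\delta/\gamma+o(1)}$ and polynomially many machines.*

*Proof.* Let $\pi=\pi_K\circ\dots\circ\pi_1$. It suffices to compute $b(\pi(x))$ for all $x$, for a given function $b:[N]\to\{0,1\}$. We can then do this in parallel for all binary digits.

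**Planting the permutations.** Choose a uniformly random decoy $e_0$ and a uniformly random bridge $e_1$ of $G$. By property 3, there are two signed graphs $G_0,G_1$ on a common vertex set $Y$, with a common edge $e$, such that:

- $G_c$ is isomorphic to $G$ by a sign-preserving map that sends $e$ to $e_c$;
- the $T$-neighborhood of $e$, with its signs, is identical in $G_0$ and $G_1$.

These graphs have size $N^{o(1)}$, so one machine can construct and broadcast them.

For $j<K$, *layer $j$* consists of the vertices whose distance from $e$ lies in $[jr,(j+1)r)$. All other vertices form layer $K$. The layers are the same in both graphs. Write $\lambda(u)$ for the layer of $u$.

We define a graph $\Gamma'$ on $Y\times[N]$. For each $x\in[N]$, let $x_0=x$ and $x_j=\pi_j(x_{j-1})$. On the vertices
$$\{(u,x_{\lambda(u)}):u\in Y\}$$
place a copy of $G_{b(x_K)}$, and call it *copy $x$*. These $N$ vertex sets partition $Y\times[N]$, so $\Gamma'$ is isomorphic to $\Gamma$. Let $e^x$ be the edge $e$ in copy $x$. Its ends have second coordinate $x$. It is a bridge if $b(\pi(x))=1$, and a decoy otherwise.

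**Computing distances.** We cannot list the vertices of a copy, but we can list the vertices at distance less than $r$ from any $(u,y)$. Let $j=\lambda(u)$. These vertices lie in layers $j-1$, $j$ and $j+1$, where they exist, with second coordinates $\pi_j^{-1}(y)$, $y$ and $\pi_{j+1}(y)$ respectively.

If $j<K$, they all lie in the $T$-neighborhood of $e$, where $G_0$ and $G_1$ agree. If $j=K$, the relevant graph is $G_{b(y)}$, which is known. So $O(1)$ lookups give the sign of every vertex, all distances less than $r$, and the corresponding paths.

**Computing coordinates.** We use Fréchet coordinates. Draw $O(g\log n)$ random vertex sets $A$, each containing every vertex independently with probability $1/(2g)$. For each $A$, give a vertex $v$ the coordinate $\min(r,d(v,A))$. It can be computed from the lists above, and it is 1-Lipschitz.

Consider distinct vertices $u,v$. At most $g$ vertices are closer to $v$ than $u$ is. With probability at least $1/(4g)$, the set $A$ contains $u$ and none of these, and then the coordinates of $u$ and $v$ differ by exactly $d(u,v)$. Thus the coordinates embed $\Gamma'$ isometrically in $\ell_\infty$ with high probability.

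**Running the algorithm.** Place points on the vertices as in Section 4.2. Give them independent random identifiers from $[n^3]$, and arrange them on the machines in the order of their identifiers. Run the algorithm, showing it only the identifiers and coordinates.

Call the run *successful* if the identifiers are distinct and the output is a good clustering of $\Gamma'$. This has probability at least $1/2$ and can be checked in $O(1)$ rounds. Let $\ell_x$ be the load of $e^x$ if the run is successful, and $0$ otherwise. All the $\ell_x$ can be computed in $O(1)$ rounds.

**Reading the answer.** For the analysis, draw a uniformly random permutation $\theta$ of $[N]$. Let $\psi:\Gamma'\to\Gamma$ map copy $x$ to the $\theta(x)$-th copy of $G$, using the isomorphisms fixed above.

For every value of $(e_0,e_1,\theta)$, the map $\psi$ carries our random sets and identifiers to random sets and identifiers on $\Gamma$ with one and the same distribution. The algorithm sees nothing else. Hence its output, viewed as a clustering of $\Gamma$, and the success of the run are jointly independent of $(e_0,e_1,\theta)$.

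On the other hand, $\psi(e^x)$ is determined by $(e_0,e_1,\theta)$. It is a uniformly random bridge of $\Gamma$ if $b(\pi(x))=1$, and a uniformly random decoy otherwise. Lemma 8 now gives
$$\mathbb E[\ell_x]\ge a/6\ \text{ if } b(\pi(x))=1,\qquad \mathbb E[\ell_x]=o(a)\ \text{ if } b(\pi(x))=0 .$$

Each $\ell_x$ is at most the number of points in one copy, which is $gL/2\le g^2a$. Perform $O(g^2\log N)$ independent repetitions in parallel, and compare the average of $\ell_x$ with $a/12$. By the Chernoff bound, this gives $b(\pi(x))$ for all $x$ with high probability. ∎

### 4.4 Wrapping up

*Proof of Theorem 1.* Suppose such an algorithm exists, with $R=o(\log\log n)$ rounds. Take an instance of the cycle problem with $N/2$ vertices. Let $\pi$ be the permutation of its $N$ directed edges that sends each one to the next along its cycle. There are two cycles exactly when $\pi^{N/4}$ is the identity.

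Let $c=\lfloor K/2\rfloor$. For $0\le c'<c$, the permutation $\pi^{qc+c'}$ is a product of at most $K$ factors, each equal to $\pi^q$ or $\pi$. Processing the base-$c$ digits of $N/4$, we obtain $\pi^{N/4}$ from $O(\log N/\log K)$ applications of Lemma 9. Since $\log K=\Theta(\log\log n)$, the number of rounds is
$$O\Big((R+1)\frac{\log N}{\log K}\Big)=o(\log N).$$
The local memory is $N^{\delta/\gamma+o(1)}$ and $\delta<\gamma$. This contradicts the conjecture. ∎

*Proof of Corollary 2.* Put one red point on each positive vertex of $\Gamma$ and one blue point on each negative vertex. Then $n=Ng$ and $n^\delta=N^{\delta+o(1)}$. Set $a=1$ and $M=NS$, and define loads by the paths between matched points.

The optimum is again at most $2M$. Each $X_j$ has at least $S/2$ more red points than blue points, so at least $S/2$ matched pairs cross it. Lemma 8 therefore holds for perfect matchings of cost at most $2\rho M$. The rest of the proof is unchanged. ∎

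## 5 Boundary coresets and analysis

We now prove Theorem 4, assuming $\epsilon\le1$. We add $kL-n$ *dummy* points, at locations of our choice, so that there are exactly $k$ clusters and all are full. The dummies in a cell represent its unused capacity.

### 5.1 Constructing the coresets

A *state* of a cell $C$ is a triple $\sigma=(\kappa,w,t)$. Here $\kappa\in\{0,\dots,k\}$ counts the centers in $C$, and $w\in\{0,\dots,kL-n\}$ counts its dummies. The vector $t\in\mathbb Z^{P_C}$ gives the net number of points leaving through each portal. We require
$$\sum_{z\in P_C}t(z)=|C|+w-L\kappa. \tag{1}$$

For a vector $x$ on $V$ with sum zero, let $W(x)$ be the minimum cost of transporting its positive part to its negative part. The function $W$ is subadditive. If the support of $x$ has diameter $D$, then $W(x)\le D\|x\|_1/2$.

We define functions $\Phi_C$ and $F_C$ on states, from the leaves up. At a leaf both are zero. At an inner cell,
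$$\Phi_C(\sigma)=\tau_C\|t\|_1+\min\Big\{W\Big(\sum_At_A-t\Big)+\sum_AF_A(\sigma_A)\Big\}. \tag{2}$$
Here $A$ ranges over the children of $C$. The minimum is over their states $\sigma_A=(\kappa_A,w_A,t_A)$ with $\sum_A\kappa_A=\kappa$ and $\sum_Aw_A=w$. If $C$ is unmarked, we set $F_C=\Phi_C$.

At a marked cell we compress $\Phi_C$. Let $\eta=\epsilon/(4H)$, and let $U=\mathrm{poly}(n)$ be an upper bound on $2\widehat{\mathrm{OPT}}$. For every cell let $\Lambda_C=2h_CD_C$, where $h_C$ is its height.

Divide the states with $\Phi_C(\sigma)\le U$ into classes. Those of value zero form one class. The others are classified first by the integer $i$ with $(1+\eta)^i\le\Phi_C(\sigma)<(1+\eta)^{i+1}$, and then by the box containing $t$ in a grid of side
$$\frac{\eta(1+\eta)^i}{\Lambda_C|P_C|}.$$

The *boundary coreset* $Z_C$ contains, from each nonempty class, one state with the *fewest dummies*, together with its value. We set
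$$F_C(\sigma)=\min\big\{\Phi_C(\sigma')+\Lambda_C\|t-t'\|_1:\ \sigma'=(\kappa',w',t')\in Z_C,\ w'\le w\big\}, \tag{3}$$
where an empty minimum is $\infty$.

### 5.2 Comparing costs

Formula (3) does not compare the numbers of centers. The next lemma explains why it need not.

**Lemma 10 (Exchange).** *If $\sigma,\sigma'$ are states of $C$ with $w\ge w'$, then*
$$\Phi_C(\sigma)\le\Phi_C(\sigma')+\Lambda_C\|t-t'\|_1 ,$$
*and the same inequality holds for $F_C$.*

*Proof.* We use induction on the height. Leaves are trivial. At a marked cell, the statement for $F_C$ follows directly from (3). So it suffices to treat $\Phi_C$ at an inner cell, with $\Phi_C(\sigma')$ finite.

Start from child states that attain the minimum in (2) for $\sigma'$. Give the $w-w'$ additional dummies to one child. If $\kappa\ge\kappa'$, give the additional centers to the same child. Otherwise remove $\kappa'-\kappa$ centers from the children in any way.

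The right-hand side of (1) for a child $A$ changes by an integer $y_A$. Add $y_A$ to one coordinate of its vector, which makes it a valid state again. In the first case at most one $y_A$ is nonzero, and in the second all are nonnegative. In both cases,
$$\sum_A|y_A|=\Big|\sum_Ay_A\Big|=\Big|\sum_z\big(t(z)-t'(z)\big)\Big|\le\|t-t'\|_1 .$$

No child has lost a dummy. By induction, $\sum_AF_A$ grows by at most $2(h_C-1)D_C\|t-t'\|_1$. The argument of $W$ changes by a zero-sum vector of norm at most $2\|t-t'\|_1$, so $W$ grows by at most $D_C\|t-t'\|_1$. The toll also grows by at most $D_C\|t-t'\|_1$. The three terms add up to $\Lambda_C\|t-t'\|_1$. ∎

**Lemma 11.** *Each $Z_C$ has $\mathrm{polylog}\,n$ states. For every cell, $\Phi_C\le F_C$, and $F_C(\sigma)\le(1+2\eta)\Phi_C(\sigma)$ whenever $\Phi_C(\sigma)\le U$.*

*Proof.* Only marked cells need an argument. Every positive term in (2) and (3) is at least $1/\mathrm{polylog}\,n$, so $i$ takes $O(\eta^{-1}\log n)$ values. By (2), $\|t\|_1\le\Phi_C(\sigma)/\tau_C$. For each $i$, the number of occupied boxes is therefore at most
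$$O\Big(\frac{\Lambda_C|P_C|}{\eta\,\tau_C}\Big)^{|P_C|}=\mathrm{polylog}\,n .$$

The inequality $\Phi_C\le F_C$ follows from Lemma 10. For the other direction, let $\sigma'$ be the state kept from the class of $\sigma$. Then $w'\le w$. If $\Phi_C(\sigma)=0$, then $t=t'=0$ and $F_C(\sigma)=0$. Otherwise $\Phi_C(\sigma')\le(1+\eta)\Phi_C(\sigma)$ and $\Lambda_C\|t-t'\|_1\le\eta\,\Phi_C(\sigma)$. ∎

Let $\sigma_0=(k,kL-n,0)$, which is a state of the root.

**Lemma 12.** $\Phi_V(\sigma_0)\le(1+\epsilon)\widehat{\mathrm{OPT}}$.

*Proof.* Take a clustering that attains $\widehat{\mathrm{OPT}}$. Add empty clusters until there are $k$, and fill each cluster with dummies placed at its center. This defines $\kappa_C$ and $w_C$ for every cell.

To define $t_C$, consider each real point $v$ with its center $c$. It contributes $+1$ at $f_C(v)$ if $C$ contains $v$ but not $c$. It contributes $-1$ at $f_C(c)$ if $C$ contains $c$ but not $v$. Then (1) holds, so we obtain states $\sigma_C$, and the root has state $\sigma_0$.

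For an inner cell let $q_C=\tau_C\|t_C\|_1+W(\sum_At_A-t_C)$. The contribution of $v$ to $\sum_At_A-t_C$ is either zero or one step of the route from $v$ to $c$, and each step arises at exactly one cell. By subadditivity, $\sum_Cq_C\le\widehat{\mathrm{OPT}}$.

We have $(1+2\eta)^H\le1+\epsilon\le2$. Induction using (2) and Lemma 11 shows that $F_C(\sigma_C)$ is at most $(1+2\eta)^{h_C}$ times the sum of $q$ over the subtree of $C$. All values along the way are at most $U$, as Lemma 11 requires. The statement at the root proves the lemma. ∎

### 5.3 Distributed implementation

*Proof of Theorem 4.* Assign each block to a machine, packing small blocks together.

**Computing the coresets.** Process the blocks from the bottom up. A machine receives the portals, sizes and coresets of the cells just below its block. This is $n^{\delta/2}\,\mathrm{polylog}\,n$ words.

Only values up to $U$ are needed. An inner child has $F_A(\sigma_A)\ge\tau_A\|t_A\|_1$, and at a leaf $t_A$ is determined by (1). So in (2) it suffices to try $n^{O(|P_A|)}$ states for each child. We evaluate (2) by recursion, stopping at leaves and marked cells. The recursion has depth at most $H$, and takes polylogarithmic working space and $n^{\mathrm{polylog}\,n}$ time. If all inner cells are marked, it has depth one and takes polynomial time.

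To build $Z_C$, scan the polynomially many states with $\|t\|_1\le U/\tau_C$.

**Choosing the states.** Give the root the state $\sigma_0$ and process the blocks from the top down. Each inner cell gives its children states that attain the minimum in (2). Since $F_A\ge\Phi_A$,
$$\sum_{C\text{ inner}}W\Big(\sum_At_A-t_C\Big)\le\Phi_V(\sigma_0). \tag{4}$$

A leaf $C$ with state $(\kappa,w,t)$ opens $\kappa$ centers at its point. We say that it has $|C|+w$ *items* and $L\kappa$ *slots*. In total exactly $k$ centers are opened.

Form a network with a node $(C,z)$ for each cell $C$ and each $z\in P_C$. For each inner cell $C$, take an optimal integral transportation plan in which $(A,z)$ has supply $t_A(z)$ for each child $A$, and $(C,z)$ has supply $-t_C(z)$.

In the sum of these plans, flow is conserved at the nodes of inner cells. The supply of a leaf is its number of items minus its number of slots. A path decomposition therefore matches all items to slots. By the triangle inequality, (4) and Lemma 12, the total distance between matched pairs is at most $(1+\epsilon)\widehat{\mathrm{OPT}}$. Deleting the dummies leaves a balanced clustering of at most this cost.

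**Mapping the points to clusters.** It remains to find the decomposition in $O(1)$ rounds. Process the blocks from the bottom up once more. Each block decomposes its flow into paths and discards cycles. Items are sources and slots are sinks. A portal $z$ of the top cell is a sink of $t(z)$ units if $t(z)>0$, and a source of $-t(z)$ units otherwise.

The block then reports $O(1)$ numbers to its parent block:

- for each top portal, the number of items whose paths end there;
- for each top portal, the number of slots whose paths start there;
- for each ordered pair of top portals, the number of paths from the first to the second.

The parent adds these to its own flow as items, slots and arcs before decomposing it. At the root $t=0$, so everything is matched.

The decomposition in a block has at most $n^{\delta/2}\,\mathrm{polylog}\,n$ distinct paths, and we store only their ends and multiplicities. Number each group of items or slots consecutively, and let each path use an interval of numbers at both ends. A point now follows its item up to the block where it is matched, and then follows the slot down to its leaf. This takes one lookup per block, and hence $O(1)$ rounds. Finally, each leaf divides its slots into runs of length $L$, one per center. ∎

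### 5.4 Constructing portal trees

In both cases below we bound the expectation of $\hat d$, and hence of $\widehat{\mathrm{OPT}}$. The output always costs at least OPT, so Markov's inequality applies to its excess over OPT. Keeping the best of $O(\log n)$ parallel runs then gives the guarantee with high probability.

*Proof of Corollary 5.* After scaling and rounding, we may assume that $V\subseteq\{0,\dots,\Delta-1\}^m$, where $\Delta=\mathrm{poly}(n)$ is a power of two. Shift $V$ by a uniformly random vector from the same grid. Starting with the cube of side $2\Delta$, halve the boxes along the coordinates in cyclic order until they have side $1$. The nonempty boxes are the cells, and $H=O(\log n)$.

Mark the inner cells whose depth is a multiple of $\lfloor(\delta/3)\log_2n\rfloor$, and start a block at each of them. There are $O(1)$ marked levels.

Consider an inner level whose boxes have longest side $s$. Let $\vartheta=\epsilon$ if it is marked and $\vartheta=\epsilon/H$ otherwise. Give its cells width $\sqrt m\,s$ and toll $\vartheta s$. Subdivide each cell into boxes of side $\vartheta s$. In each nonempty box choose one input point as a portal, and map the box to it. A cell has $O(1/\vartheta)^m$ portals. This is a portal tree, and it can be built by sorting.

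The level separates $u$ and $v$ with probability at most $2\|u-v\|_1/s$. If it does, its two portals and two tolls add at most $2(2\sqrt m+1)\vartheta s$ to the route, by the triangle inequality. The values $\vartheta$ sum to $O(\epsilon)$ over all levels, so
$$\mathbb E[\hat d(u,v)]\le(1+O(\epsilon))\,d(u,v).$$
Apply Theorem 4 and rescale $\epsilon$. ∎

*Proof of Corollary 6.* We use the partition of Fakcharoenphol, Rao and Talwar [16]. Draw a random order of the points and a number $\mu\in[1,2]$ with $\log_2\mu$ uniform. At level $i$, label each point by the first point within distance $\mu2^{i-1}$ of it. The *parts* of level $i$ are the classes of points whose labels agree at all levels from $i$ up. They have diameter at most $2^{i+1}$.

The levels run from $-2$, where the parts are single locations, to $O(\log n)$, where there is one part. For distinct locations $u,v$, let $i(u,v)$ be the lowest level at which they share a part. The theorem of [16] gives
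$$\mathbb E[2^{i(u,v)}]=O(\log n)\,d(u,v).$$
All labels can be computed in $O(1)$ rounds from the $n^2$ distances.

Connect each part of level $i\ge-1$ to its subparts by a balanced binary tree. The part and the new cells all get the same single portal, a point of the part. They have width $2^{i+1}$ and toll $2^{i+1}/\lceil\log_2n\rceil$, and all are marked. The height is $H=O(\log^2n)$. A route pays $O(2^i)$ at level $i$, so $\hat d(u,v)=O(2^{i(u,v)})$.

Let $B=n^{\delta/3}$. The blocks are the maximal connected sets of cells with the same value of $\lfloor\log_B|C|\rfloor$. A block has fewer than $B$ cells at each depth, and hence at most $B(H+1)\le n^{\delta/2}$ cells. A root-to-leaf path meets $O(1)$ blocks. Every point can find its ancestors and their sizes by sorting, so the blocks are found in $O(1)$ rounds. Apply Theorem 4. ∎

## 6 Hardness for the other objectives

For $p>1$, shifting many points by a short distance can be much cheaper than moving one point a long distance. As a result, even a crude approximation detects connectivity.

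*Proof of Theorem 7.* Take an instance of the cycle problem on the vertex set $[N]$, with edges numbered $1,\dots,N$. Draw the $j$-th edge $\{u,v\}$ as the lattice path through
$$(u,0,0),\ (u,0,j),\ (u,1,j),\ (v,1,j),\ (v,0,j),\ (v,0,0).$$
It has length at most $3N+1$. Edges with no common vertex have disjoint paths, which are at distance at least $1$.

Scale the drawing by $D=\lceil N^{3/(4\delta)-2}\rceil$. On each path place exactly $4ND$ points, covering all its lattice points and repeating some if necessary. Add one more point at the image of vertex $1$ and one at the image of a vertex $v$. This takes $O(1)$ rounds. We have $n=4N^2D+2=\Theta(N^{3/(4\delta)})$, so the local memory is $O(N^{3/4})$. Let $L=2$ and $k=n/2$.

If $1$ and $v$ lie on the same cycle, every cycle carries an even number of points. Pairing consecutive points gives $\ell_p$ cost at most $n^{1/p}$.

Otherwise both cycles carry an odd number of points. Some cluster then has a point on each cycle, and one of these is at distance at least $D$ from the center. So every balanced clustering costs at least $D$.

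The ratio between the two cases is
$$D/n^{1/p}=\Theta\big(n^{1-1/p-8\delta/3}\big),$$
which exceeds $n^{1-1/p-3\delta}$ for large $n$. An algorithm with the stated guarantee therefore decides whether $1$ and $v$ lie on the same cycle. Running it $O(\log N)$ times for every $v$ in parallel solves the cycle problem in $o(\log N)$ rounds, a contradiction. ∎
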